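# A note on the range of consistency of a Kullback–Leibler discrepancy estimator in Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hannig–Lee estimator of the Kullback–Leibler discrepancy of a kernel smoother is studied for $n$ Poisson counts, a window of $b$ points and a lumping parameter $k<b$, with $k\to\infty$ and $k=o(n)$. Over a Lipschitz class of periodic regression functions bounded away from zero and infinity, it is shown to be uniformly ratio-consistent if and only if $b=o(\min\{k^2,(nk)^{1/2},(n/k)^2\})$. A suitable $k$ thus covers all $b=o(n^{4/5})$, and no estimator is uniformly ratio-consistent beyond that range. For every non-constant function in the class and $n^{1/5}\ll k\ll n^{3/5}$, the selected bandwidth is asymptotically optimal.

*Keywords:* Kullback–Leibler discrepancy; Poisson regression; Loss estimation; Bandwidth selection; Asymptotic optimality

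## 1. Introduction

Hannig and Lee (2006) proposed a bandwidth selector for smoothing independent counts $y_j\sim\mathcal P(f_j)$, where $f_j=f(j/n)$, $j=0,\dots,n-1$. The unknown function $f$ is defined on the circle $\mathbb R/\mathbb Z$, and indices are read modulo $n$. Let $K$ be a bounded, symmetric, unimodal kernel with support $[-L/2,L/2]$, $L>0$. A bandwidth $h$ corresponds to a window of $b=b(h)=2\lfloor Lnh/2\rfloor+1$ grid points, and we admit all bandwidths in $\mathcal H_n=\{h>0:b(h)\le n\}$. The smoother is

$$\hat f_j=\sum_m w_my_{j+m},\qquad w_m=\frac{K(m/(nh))}{S(h)},\qquad S(h)=\sum_{m\in\mathbb Z}K(m/(nh)),$$

and its loss is the Kullback–Leibler (KL) discrepancy

$$\Delta(h)=\frac1n\sum_j\ell(\hat f_j,f_j),\qquad \ell(s,t)=t-s+s\log(s/t).$$

To estimate the loss, neighbouring counts are lumped into $y_j^k=\sum_{|m|\le k}y_{j+m}$. With $N=2k+1$, put

$$\alpha_j=\Big\{\log\frac{y_j^k}{N}+\frac1{2y_j^k}-\frac{1.36177}{(y_j^k)^2}+\frac{2.15204}{(y_j^k)^3}\Big\}I_{\{y_j^k>0\}}-\{\log N+2.10898\}I_{\{y_j^k=0\}},$$

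$$\beta_j=\Big\{\frac{y_j^k}{N}\log\frac{y_j^k}{N}-\frac1{2N}\Big\}I_{\{y_j^k>0\}}.$$

The selected bandwidth minimizes

$$\hat\Delta^k(h)=\frac1n\sum_j\Big\{y_j-\hat f_j+\hat f_j\log\hat f_j-\beta_j\sum_{|m|\le k}w_m-\alpha_j\sum_{|m|>k}w_my_{j+m}\Big\}.$$

Given a sequence of bandwidths, call a statistic $\tilde\Delta$ *consistent at $f$* if $P_f(|\tilde\Delta-\Delta|>\varepsilon\Delta)\to0$ for every $\varepsilon>0$. For Lipschitz $f$ bounded away from zero, $k<b<n$ and $k\to\infty$, Hannig and Lee (2006) asserted that $\hat\Delta^k$ is consistent when $b=o(\min\{n^{1/3},k^2\})$. Szkutnik and Grzyb (2012) found a gap in their lower bound for $E\Delta$ and proved consistency under the stronger condition

$$b\log n=o(\min\{(n\log n)^{1/3},k^2\}).\tag{1}$$

To our knowledge, this is the best result available. Deledalle (2017) estimates the risk $E\Delta$ without bias, up to an additive constant, in continuous exponential families. His estimators for Poisson data concern the discrepancy with its arguments interchanged, as does the large-count result of Massa and Benvenuto (2020).

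Condition (1) forces $h=o((n\log n)^{-2/3})$, far below the order $n^{-1/3}$ that balances variance and worst-case squared bias for Lipschitz functions. Moreover, consistency along a deterministic sequence of bandwidths does not by itself control a bandwidth chosen from the data.

We address both points for the class $\mathcal F_\gamma$, $0<\gamma\le1$, of functions on the circle such that

$$M_2\le f\le M_1,\qquad [f]_\gamma:=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|^\gamma}\le M_3,$$

where $0<M_2<M_1$ and $M_3>0$ are fixed. In the next section, assuming $k\to\infty$ and $k=o(n)$, we replace (1) by

$$b=o(\min\{k^2,\,(nk)^{1/2},\,(n/k)^{2\gamma}\})\tag{2}$$

and prove three results.

- Condition (2) gives consistency uniformly over $\mathcal F_\gamma$, simultaneously for all smaller bandwidths. When $k<b$, it is also necessary for uniform consistency (Theorem 1).
- For $\gamma\ge1/2$, no statistic is uniformly consistent on a wider range of bandwidths than $\hat\Delta^k$ with a suitable $k$ (Theorem 2).
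- For $\gamma>1/2$, non-constant $f$ and $n^{1/5}\ll k\ll n^{1-2/(5\gamma)}$, minimizing $\hat\Delta^k$ over all of $\mathcal H_n$ attains the smallest possible loss up to a factor $1+o_P(1)$ (Theorem 3).

## 2. Results

The gain over (1) comes from a cancellation: in $\hat\Delta^k-\Delta$, the leading terms that are linear in the noise, or in the increments of $f$, disappear on summing over the circle. We make this precise in a series of lemmas.

Throughout, $k\to\infty$, $k=o(n)$ and $n$ is large. In Lemmas 1–5 we assume only that $M_2\le f\le M_1$, and $f$ may depend on $n$. The positive constants $c,C$ depend only on $K,M_1,M_2$ and on the order $p\ge2$ of the moment considered.

For vectors, write $\langle u,u'\rangle=n^{-1}\sum_ju_ju_j'$ and $\|u\|^2=\langle u,u\rangle$. Functions of vectors act coordinatewise, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Define the symmetric contractions

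$$(Au)_j=\frac1N\sum_{|m|\le k}u_{j+m},\quad (Uu)_j=\sum_{|m|\le k}w_mu_{j+m},\quad (Vu)_j=\sum_{|m|>k}w_mu_{j+m},\quad W=U+V,$$

and set

$$z=y-f,\quad \bar z=Az,\quad \bar f=Af,\quad \omega=\sum_{|m|\le k}w_m,\quad R=R(h)=\frac1b+\|Wf-f\|^2.$$

Unimodality gives $bK(L/4)/3\le S(h)\le bK(0)$, where $K(L/4)>0$. Therefore

$$w_m\le w_0\le C/b\ \text{ for all }m,\qquad w_m\ge c/b\ \text{ for }|m|\le(b-1)/4.\tag{3}$$

For martingale differences $X_i$ and $p\ge2$, the square function inequality of Burkholder (1973) and Minkowski's inequality give

$$\Big\|\sum_iX_i\Big\|_p\le C\Big(\sum_i\|X_i\|_p^2\Big)^{1/2}.\tag{4}$$

The first lemma combines (4) with a standard colouring device (cf. Janson, 2004).

**Lemma 1.** *For $j=0,\dots,n-1$, let $X_j$ be a centred function of $y_{j-m},\dots,y_{j+m}$ with $\|X_j\|_p\le\sigma$. Then, for every non-random vector $u$,*

$$\|\langle u,X\rangle\|_p\le C\sigma\|u\|\sqrt{(m+1)/n}.$$

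**Proof.** Each window meets at most $4m$ others. Greedy colouring therefore splits the indices into $4m+1$ classes, within each of which the $X_j$ are independent. Apply (4) to each class and add the bounds using the Cauchy–Schwarz inequality. $\square$

In particular, $\|(Wz)_j\|_p\le Cb^{-1/2}$ and $\|\bar z_j\|_p\le Ck^{-1/2}$. The next lemma supplies, with no logarithmic loss, the lower bound for $E\Delta$ that was missing in Hannig and Lee (2006).

**Lemma 2.** *For all $h\in\mathcal H_n$, one has $cR\le E\Delta\le CR$ and $\|\Delta-E\Delta\|_p\le C\sqrt{R/n}$.*

**Proof.** Taylor's formula and the inequality $\log x\le x-1$ give

$$\frac{(s-t)^2}{2(s+t)}\le\ell(s,t)\le\frac{(s-t)^2}{t},\qquad s\ge0,\ t>0.\tag{5}$$

With $g=Wf$, one has the identity

$$\Delta=\langle\ell(\hat f,g),1\rangle+\langle\ell(g,f),1\rangle+\langle z,W\log(g/f)\rangle.\tag{6}$$

By (5), the middle term lies between $c\|g-f\|^2$ and $C\|g-f\|^2$.

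Let $X=\hat f_j-g_j$. Then $\sigma^2:=EX^2=\sum_mw_m^2f_{j+m}\asymp1/b$ and $EX^3=\sum_mw_m^3f_{j+m}\le\sigma^2$. Since $X+2g_j=\hat f_j+g_j>0$, the Cauchy–Schwarz inequality and (5) yield

$$\sigma^4\le E\frac{X^2}{X+2g_j}\;E\{X^2(X+2g_j)\}\le2E\ell(\hat f_j,g_j)\,(1+2M_1)\sigma^2.$$

Thus $E\ell(\hat f_j,g_j)\ge c/b$, while $\|\ell(\hat f_j,g_j)\|_p\le C/b$ by (5). This proves the first assertion. By Lemma 1, the first and last terms of (6) deviate from their means in $L^p$ by at most $C(nb)^{-1/2}$ and $Cn^{-1/2}\|g-f\|$, respectively. $\square$

Define remainders $\rho$ and $\tau$ by

$$\alpha=\log\bar f+\bar z/\bar f+\rho,\qquad \beta=\bar f\log\bar f+(1+\log\bar f)\bar z+\tau.\tag{7}$$

**Lemma 3.** *Let $c_0=1.36177-1/12>0$. Uniformly in $j$ and $f$,*

$$\|\rho_j\|_p+\|\tau_j\|_p=O(k^{-1}),\qquad E\tau_j=O(k^{-2}),\qquad E\rho_j=-\frac{c_0}{(N\bar f_j)^2}+O(k^{-5/2}),$$

$$\Big\|\rho_j+\frac{\bar z_j^2}{2\bar f_j^2}-\frac1{2N\bar f_j}\Big\|_2=O(k^{-3/2}).$$

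**Proof.** The count $y_j^k$ is Poisson with mean $\lambda=N\bar f_j\asymp k$. The centred variable $Z=\bar z_j/\bar f_j=y_j^k/\lambda-1$ satisfies

$$EZ^2=\lambda^{-1},\qquad EZ^3=\lambda^{-2},\qquad EZ^4=3\lambda^{-2}+\lambda^{-3},$$

and $\|Z\|_p=O(k^{-1/2})$ for every $p$. On $\{|Z|\le1/2\}$, Taylor expansion gives

$$\rho_j=-\frac{Z^2}2+\frac{Z^3}3-\frac{Z^4}4+\frac{1-Z+Z^2}{2\lambda}-\frac{1.36177}{\lambda^2}+O\Big(|Z|^5+\frac{|Z|^3}\lambda+\frac{|Z|}{\lambda^2}+\frac1{\lambda^3}\Big),$$

$$\tau_j=\bar f_j\Big(\frac{Z^2}2-\frac{Z^3}6-\frac1{2\lambda}\Big)+O(Z^4).$$

By Markov's inequality, the complementary event has probability $O(k^{-s})$ for every $s$. On it, $\rho_j$, $\tau_j$ and the two polynomials above are bounded in absolute value by $C(\log k+Z^4)$. Its contribution to any $L^p$ norm is therefore also $O(k^{-s})$ for every $s$. The lemma follows on taking norms and expectations, since $1/3-3/4+1/2=1/12$. $\square$

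We now come to the cancellation. Write $D=D(h)=\hat\Delta^k(h)-\Delta(h)$ and

$$e_n=k^{-2}+(nk)^{-1/2},\qquad \delta=\max_j\max_{|m|\le k}|f_{j+m}-f_j|,\qquad \theta=\delta+k^{-2}.$$

Observe that $ke_n\to0$ and $ne_n\to\infty$.

**Lemma 4.** *There are random variables $T_1,T_2$, not depending on $h$, such that for all $h\in\mathcal H_n$*

$$D=(1-\omega)T_1+\omega T_2+G(h),\tag{8}$$

*where*

$$|ET_i|\le C(k^{-2}+\delta^2),\qquad \|T_i-ET_i\|_p\le Cn^{-1/2}(k^{-1/2}+\delta),\tag{9}$$

$$|EG|\le C\theta(\theta+\sqrt R),\qquad \|G-EG\|_p\le Cn^{-1/2}(\theta+\sqrt R).\tag{10}$$

*In particular, $\|T_i\|_p\le C(e_n+\delta^2)$. If $f$ is constant, then $EG=0$ and $\|T_1\|_2\ge ce_n$.*

**Proof.** By definition,

$$D=\langle z,1\rangle+\langle Wy,\log f\rangle-\omega\langle\beta,1\rangle-\langle\alpha,Vy\rangle.\tag{11}$$

Put $\eta=\log f-\alpha$. Then (8) holds with

$$T_1=\langle z,1\rangle+\langle f,\eta\rangle,\qquad T_2=\langle z,1\rangle+\langle y,\log f\rangle-\langle\beta,1\rangle,$$

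$$G=\langle Uy-\omega y,\log f\rangle+\langle Vy-(1-\omega)f,\eta\rangle.\tag{12}$$

Inserting (7) and using $\langle Au,1\rangle=\langle u,1\rangle$, one obtains

$$T_1=\langle\ell(f,\bar f),1\rangle+\langle z,A(1-f/\bar f)\rangle-\langle f,\rho\rangle,$$

$$T_2=\frac1{nN}\sum_j\sum_{|m|\le k}\ell(f_{j+m},\bar f_j)+\langle z,\log f-A\log\bar f\rangle-\langle1,\tau\rangle.$$

In both lines the first term is non-random and is $O(\delta^2)$ by (5), and the vector paired with $z$ has entries $O(\delta)$. Lemmas 1 and 3 give (9). The bound for $\|T_i\|_p$ follows because $\delta n^{-1/2}\le\delta^2+1/n$.

Next, let $\xi=\eta-E\eta$ and $v=Vf-(1-\omega)f=(Wf-f)-(Uf-\omega f)$. Then

$$\|E\eta\|\le C\theta,\qquad\|\xi_j\|_p\le Ck^{-1/2},\qquad\|v\|\le\sqrt R+\delta,$$

and

$$G=\langle Uf-\omega f,\log f\rangle+\langle v,E\eta\rangle+\langle z,U\log f-\omega\log f+VE\eta\rangle+\langle v,\xi\rangle+\langle Vz,\xi\rangle.$$

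By the symmetry of the weights, the first term equals

$$-\frac1{2n}\sum_j\sum_{|m|\le k}w_m(f_{j+m}-f_j)(\log f_{j+m}-\log f_j)=O(\delta^2).$$

The second is at most $C\theta(\sqrt R+\delta)$ in absolute value. Both vanish for constant $f$. The third and fourth terms are centred, and Lemma 1 bounds their $L^p$ norms by $Cn^{-1/2}(\theta+\sqrt R)$.

For the last term, write

$$n\langle Vz,\xi\rangle=\sum_iz_i\zeta_i^-+\sum_iz_i\zeta_i^+,\qquad \zeta_i^{\pm}=\sum_{m>k}w_m\xi_{i\pm m}.$$

By Lemma 1 and (3), $\|\zeta_i^\pm\|_p\le Cb^{-1/2}$. The variable $\zeta_i^-$ depends only on the $(b-1)/2+k\le\lfloor3n/4\rfloor$ counts immediately preceding $y_i$. Split the circle into four arcs of at most $\lceil n/4\rceil$ indices. An arc, together with the $\lfloor3n/4\rfloor$ indices preceding it, contains no index twice. Along each arc the $z_i\zeta_i^-$ are therefore martingale differences, and $\|z_i\zeta_i^-\|_p=\|z_i\|_p\|\zeta_i^-\|_p$. The same holds for the $z_i\zeta_i^+$ in reverse order. Hence $\langle Vz,\xi\rangle$ is centred and, by (4), has $L^p$ norm at most $C(nb)^{-1/2}$. This proves (10).

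Finally, let $f\equiv\mu$, so that $T_1=-\mu\langle1,\rho\rangle$. Lemma 3 gives $ET_1\ge ck^{-2}$. By Lemmas 1 and 3, $T_1-ET_1$ differs from $(\|\bar z\|^2-E\|\bar z\|^2)/(2\mu)$ by $O(k^{-1}n^{-1/2})$ in $L^2$. In

$$\|\bar z\|^2=\frac1n\sum_{i,j}(A^2)_{ij}z_iz_j,$$

the products $z_iz_j$, $i\le j$, are uncorrelated. Also, $(A^2)_{ij}\ge1/(2N)$ for the $nk$ unordered pairs at circular distance between $1$ and $k$. Thus $\operatorname{Var}\|\bar z\|^2\ge\mu^2k/(nN^2)$, and so $\operatorname{Var}T_1\ge c/(nk)$. $\square$

To handle all bandwidths at once we discretize $\mathcal H_n$ and, like Szkutnik and Grzyb (2012), discard an unlikely event on which some count is very large. No continuity of $K$ is needed.

**Lemma 5.** *Let $\mathcal H_n'\subset\mathcal H_n$ be non-empty and $r_n=\inf_{\mathcal H_n'}R(h)$. If $\liminf n^{4/5}r_n>0$ and $\theta^2=o(r_n)$, then*

$$P\big(\Delta(h)\ge cR(h)\text{ for all }h\in\mathcal H_n'\big)\to1,\qquad \sup_{h\in\mathcal H_n'}\frac{|G(h)|}{R(h)}\xrightarrow{P}0.$$

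**Proof.** Each $K(m/(nh))$ is non-decreasing in $h$. Hence, for $h<h'$,

$$\sum_m|w_m(h)-w_m(h')|\le2\,\frac{S(h')-S(h)}{S(h')}\le2\,\frac{S(h')-S(h)}{K(0)}.$$

Partition $\mathcal H_n'$ into at most $n^6$ cells according to the values of $b(h)$ and $\lfloor n^4S(h)/K(0)\rfloor$. Within a cell, the sum above is at most $2n^{-4}$.

The event $\{\max_jy_j\le n\}$ has probability $1-O(1/n)$, and on it $\max_j|\eta_j|\le C\log n$. By (12) and the definition of $\Delta$, on this event $G$, $\Delta$ and $R$ vary within a cell by at most $Cn^{-3}\log n=o(r_n)$. It therefore suffices to consider one bandwidth from each cell.

By Lemma 2 and (10), uniformly in $h\in\mathcal H_n'$, one has $E\Delta\ge cR$, $EG=o(R)$ and

$$\|\Delta-E\Delta\|_p+\|G-EG\|_p=O(\sqrt{R/n})=O(n^{-1/10}R).$$

Markov's inequality with $p=140$ shows that $|\Delta-E\Delta|+|G-EG|$ exceeds $n^{-1/20}R$ with probability $O(n^{-7})$. Summing over the cells proves the lemma. $\square$

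The last lemma shows that $\hat\Delta^k$ misses oscillations of $f$ that are shorter than the lumping window. Put $d_n=(k/n)^\gamma$.

**Lemma 6.** *There are constants $\Lambda\ge1$ and $c_*>0$, depending only on $K,M_1,M_2$, with the following property. Suppose that, along a subsequence, $k<b$, $be_n\to0$ and $\liminf bd_n^2>0$. Fix $\kappa>0$ and a $C^2$ function $g$ on the circle with $M_2<g<M_1$, and set*

$$a=\kappa d_n,\qquad \phi(x)=\cos(2\pi\nu x),\qquad \nu=\lceil\Lambda n/k\rceil.$$

*Then $[a\phi]_\gamma\le4\pi\Lambda\kappa$ and, for all large $n$ in the subsequence, at least one $f\in\{g,\,g+a\phi,\,g-a\phi\}$ satisfies*

$$P_f\big(|D|>c_*\min\{1,ba^2\}\,\Delta\big)>1/2.$$

**Proof.** The first claim follows from $[\phi]_\gamma\le2\pi\nu^\gamma$ and $\nu\le2\Lambda n/k$.

Since $b^2=o(nk)$, one has $\|Wg-g\|=O(b^2/n^2)=o(a)$. For each of the three functions it follows that $R\le1/b+9a^2=O(a^2)$ and $\delta=O(a)$. Moreover, $1/n\le e_n=o(a^2)$. Hence (8)–(10) give $\|D-ED\|_2=o(a^2)$. As $\alpha_j$ and $(Vy)_j$ are independent, (11) and Lemma 3 give $ED=\Psi(f)+O(k^{-2})$, where

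$$\Psi(f)=\langle Wf,\log f\rangle-\omega\langle Af,\log Af\rangle-\langle Vf,\log Af\rangle.$$

Thus $D=\Psi(f)+o_P(a^2)$.

For large $n$ we have $0<\nu<n/2$, so $\|\phi\|^2=1/2$. By symmetry, $W\phi=\lambda_W\phi$ and $A\phi=\lambda_A\phi$ for some scalars $\lambda_W,\lambda_A$. For every integer $q\ge0$,

$$\Big|\sum_{|m|\le q}\cos\frac{2\pi\nu m}n\Big|\le\frac1{\sin(\pi\nu/n)}\le\frac k{2\Lambda}.$$

Summation by parts, (3) and $k<b$ now give $|\lambda_W|+|\lambda_A|\le C/\Lambda$. For $f=g+t\phi$ with $|t|\le a$,

$$\frac{d^2\Psi(f)}{dt^2}=-\Big\langle Wf,\frac{\phi^2}{f^2}\Big\rangle+2\Big\langle W\phi,\frac\phi f\Big\rangle-\Big\langle\omega A\phi+2V\phi,\frac{A\phi}{Af}\Big\rangle+\Big\langle Vf,\frac{(A\phi)^2}{(Af)^2}\Big\rangle\le-\frac{M_2}{2M_1^2}+\frac C\Lambda.$$

Choose $\Lambda$ so that the right-hand side is at most $-M_2/(4M_1^2)$. Then

$$\Psi(g+a\phi)+\Psi(g-a\phi)-2\Psi(g)\le-\frac{M_2a^2}{4M_1^2}.$$

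So, for one of the three functions, $|D|\ge ca^2$ with probability tending to one. By Lemma 2 and Markov's inequality, $\Delta\le Ca^2/\min\{1,ba^2\}$ with probability at least $3/4$. The two bounds together prove the lemma. $\square$

We can now determine the range of uniform consistency of $\hat\Delta^k$. From here on, $\mu=(M_1+M_2)/2$.

**Theorem 1.** *Let $0<\gamma\le1$, $k\to\infty$, $k=o(n)$, $h_n\in\mathcal H_n$ and $b=b(h_n)$.*

*(i) If (2) holds, then for every $\varepsilon>0$*

$$\sup_{f\in\mathcal F_\gamma}P_f\big(|\hat\Delta^k(h)-\Delta(h)|>\varepsilon\Delta(h)\text{ for some }0<h\le h_n\big)\to0.$$

*(ii) If $k<b$ and $\hat\Delta^k(h_n)$ is consistent uniformly over $\mathcal F_\gamma$, then (2) holds.*

*(iii) If $k<b$ and $\hat\Delta^k(h_n)$ is merely consistent at every $f\in\mathcal F_\gamma$, then*

$$b=o(\min\{k^2,(nk)^{1/2}\})\quad\text{and}\quad b=O((n/k)^{2\gamma}).$$

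**Proof.** Condition (2) says that $be_n\to0$ and $bd_n^2\to0$.

For (i), take an arbitrary sequence of functions in $\mathcal F_\gamma$, so that $\delta\le M_3d_n$. Let $\mathcal H_n'=(0,h_n]$, so that $r_n\ge1/b$. By (2),

$$b^5=b^4\cdot b=o\big((nk)^2(n/k)^2\big)=o(n^4)$$

and $\theta^2=o(1/b)$, so Lemma 5 applies. Lemma 4 gives $|T_1|+|T_2|=o_P(1/b)$. By (8), $\sup_{h\le h_n}|D(h)|/R(h)\to0$ in probability, and the first part of Lemma 5 allows us to replace $R$ by $\Delta$.

For (ii) and (iii), we first show that consistency at $f\equiv\mu$ forces $be_n\to0$. Otherwise $R=1/b=O(e_n)$ along a subsequence. Along it, $\Delta=O_P(e_n)$ by Lemma 2, and $\omega\le Ck/b=O(ke_n)\to0$. Lemma 4 gives $\|G\|_2=O(\sqrt{e_n/n})=o(e_n)$ and hence $D=T_1+o_P(e_n)$. Consistency then implies that $T_1/e_n\to0$ in probability. Being bounded in $L^4$, this ratio also tends to zero in $L^2$, which contradicts $\|T_1\|_2\ge ce_n$.

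If $bd_n^2$ does not tend to zero, apply Lemma 6 along a suitable subsequence, with $g\equiv\mu$ and $\kappa=M_3/(4\pi\Lambda)$. The three functions belong to $\mathcal F_\gamma$ for large $n$, and $ba^2$ stays away from zero, so uniform consistency fails. This proves (ii).

For (iii), let $\mathcal X$ be the closure of $C^2$ in the norm $\sup|f|+[f]_\gamma$. The set

$$\mathcal O=\{f\in\mathcal X:M_2<f<M_1,\ [f]_\gamma<M_3\}$$

is non-empty and open in this Banach space. For each value of the data, its probability and the values of $D$ and $\Delta$ are continuous in $f\in\mathcal O$. By Fatou's lemma, the sets

$$\mathcal O_q=\{f\in\mathcal O:P_f(|D|>c_*\Delta)\le1/2\text{ for all }n\ge q\},\qquad q=1,2,\dots,$$

are closed in $\mathcal O$. They cover $\mathcal O$ by assumption. By Baire's theorem, one of them contains a ball of $\mathcal X$, whose centre $g$ may be taken in $C^2$. If $\kappa$ is small enough, this ball contains $g\pm a\phi$ for all large $n$. Lemma 6 then rules out any subsequence along which $bd_n^2\to\infty$. $\square$

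For $\gamma=1$ and $k<b$, the condition $b=o(\min\{n^{1/3},k^2\})$ implies (2). Part (i) therefore contains both the theorem of Szkutnik and Grzyb (2012) and the original consistency claim of Hannig and Lee (2006). Part (iii) shows that all three orders in (2) are sharp in their pointwise formulation as well. We do not decide pointwise consistency on the boundary $b\asymp(n/k)^{2\gamma}$.

The next theorem compares $\hat\Delta^k$ with all other statistics. Its lower bound uses the random-sign alternatives of minimax testing (Ingster and Suslina, 2003; for Poisson processes, see Fromont et al., 2011). Reducing loss estimation to testing is also a known idea; see, e.g., Cai and Guo (2018).

**Theorem 2.** *Let $1/2\le\gamma\le1$, $h_n\in\mathcal H_n$ and $b=b(h_n)$. A statistic that is consistent for $\Delta(h_n)$ uniformly over $\mathcal F_\gamma$ exists if and only if*

$$b=o(n^{4\gamma/(4\gamma+1)}).$$

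*In that case, $\hat\Delta^k(h_n)$ with $k\asymp n^{(4\gamma-1)/(4\gamma+1)}$ is such a statistic.*

**Proof.** Let $B_n=n^{4\gamma/(4\gamma+1)}$. For the stated $k$ one has $(nk)^{1/2}\asymp(n/k)^{2\gamma}\asymp B_n$, and $B_n=O(k^2)$ because $\gamma\ge1/2$. Sufficiency thus follows from Theorem 1(i).

Suppose now that $\tilde\Delta$ is uniformly consistent and that $B_n=O(b)$ along a subsequence, to which we restrict attention. By Lemma 2, there is a constant $C_1$ such that $P_\mu(\Delta\le C_1/B_n)\to1$, where $P_\mu$ refers to $f\equiv\mu$. The event $\mathcal E=\{\tilde\Delta>2C_1/B_n\}$ therefore satisfies $P_\mu(\mathcal E)\to0$.

For a constant $\Gamma$ to be chosen, set

$$q=\lceil\Gamma n^{(4\gamma-1)/(4\gamma+1)}\rceil,\qquad J=\lfloor n/q\rfloor,\qquad a=\frac{M_3}{2\pi}\Big(\frac qn\Big)^\gamma.$$

For $s\in\{-1,1\}^J$, define

$$f_s(x)=\mu+as_i\sin(2\pi nx/q)\quad\text{if }(i-1)q\le nx<iq,\quad i=1,\dots,J,$$

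and $f_s=\mu$ elsewhere. For large $n$, $f_s\in\mathcal F_\gamma$ and $\|f_s-\mu\|^2=a^2Jq/(2n)\ge a^2/4$.

The grid values of $f_s-\mu$ sum to zero on each block. A block thus contributes to $(W(f_s-\mu))_j$ at most $aq$ times the oscillation of the weights on that block. These oscillations add up to at most $2w_0$. Hence $\|W(f_s-\mu)\|\le Caq/b=o(a)$, and so $R\ge a^2/16$ under each $f_s$.

Since $na^2\to\infty$, Lemma 2 gives $\min_sP_{f_s}(\Delta\ge ca^2)\to1$. As $a^2B_n\to(M_3/2\pi)^2\Gamma^{2\gamma}$, we can choose $\Gamma$ so that $ca^2>4C_1/B_n$ for large $n$. Uniform consistency then gives $\bar P(\mathcal E)\to1$, where $\bar P=2^{-J}\sum_sP_{f_s}$.

On the other hand, Poisson likelihood ratios satisfy

$$E_\mu\Big(\frac{dP_{f_s}}{dP_\mu}\frac{dP_{f_{s'}}}{dP_\mu}\Big)=\exp\Big\{\frac n\mu\langle f_s-\mu,f_{s'}-\mu\rangle\Big\}.$$

Averaging over $s$ and $s'$, we get

$$E_\mu\Big(\frac{d\bar P}{dP_\mu}\Big)^2=\cosh^J\Big(\frac{a^2q}{2\mu}\Big)\le\exp\Big(\frac{nqa^4}{8\mu^2}\Big)=O(1).$$

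By the Cauchy–Schwarz inequality, $\bar P(\mathcal E)^2=O(P_\mu(\mathcal E))\to0$, a contradiction. $\square$

This barrier does not prevent optimal bandwidth selection, because subtracting $T_1$ from the criterion leaves its minimizer unchanged. We obtain asymptotic optimality in the sense established for cross-validation and $C_L$, under squared error, by Härdle and Marron (1985) and Li (1987). As in those papers, the criterion is approximated by the loss uniformly, up to a term that does not depend on the smoothing parameter.

**Theorem 3.** *Let $1/2<\gamma\le1$, let $f\in\mathcal F_\gamma$ be fixed and non-constant, and suppose that $k/n^{1/5}\to\infty$ and $k=o(n^{1-2/(5\gamma)})$. If $\hat h\in\mathcal H_n$ satisfies $\hat\Delta^k(\hat h)\le\inf_{h\in\mathcal H_n}\hat\Delta^k(h)+1/n$, then*

$$\frac{\Delta(\hat h)}{\inf_{h\in\mathcal H_n}\Delta(h)}\xrightarrow{P}1.$$

**Proof.** We first show that $r_n=\inf_{\mathcal H_n}R(h)$ satisfies $\liminf n^{4/5}r_n>0$. If $b\le n^{4/5}$, then $R\ge1/b\ge n^{-4/5}$.

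For $b>n^{4/5}$, fix a frequency $\nu\ge1$ at which $f$ has a non-zero Fourier coefficient. The Riemann sums $\varphi_n=n^{-1}\sum_jf_je^{-2\pi\mathrm i\nu j/n}$ converge to that coefficient, and

$$\|Wf-f\|\ge2|\varphi_n|\sum_mw_m\sin^2(\pi\nu m/n).$$

Keeping only the terms with $|m|\le(b-1)/(4\nu)$ and using (3), we get $\|Wf-f\|\ge c_f(b/n)^2$ for large $n$, with $c_f>0$ independent of $n$ and $h$. Thus $R\ge c_f^2n^{-4/5}$, as required.

The conditions on $k$ give $\theta^2=o(n^{-4/5})$, so Lemma 5 applies with $\mathcal H_n'=\mathcal H_n$. By (8),

$$\hat\Delta^k(h)-T_1-\Delta(h)=\omega(T_2-T_1)+G(h).$$

Here $\omega\le CkR(h)$ by (3). Also $k\|T_2-T_1\|_2\le Ck(e_n+\delta^2)\to0$, because $k=o(n^{3/5})$ and $\delta^2=o(n^{-4/5})$. Together with Lemma 5, this yields

$$\varepsilon_n:=\sup_{h\in\mathcal H_n}\frac{|\hat\Delta^k(h)-T_1-\Delta(h)|}{\Delta(h)}\xrightarrow{P}0.$$

By the definition of $\hat h$, with probability tending to one,

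$$(1-\varepsilon_n)\Delta(\hat h)\le(1+\varepsilon_n)\inf_h\Delta(h)+1/n.$$

Finally, $\inf_h\Delta(h)\ge cr_n$ with probability tending to one, and $1/n=o(r_n)$. $\square$

Since $b\sim Lnh$ when $nh\to\infty$, the Lipschitz case can be restated in terms of the bandwidth. With $k\asymp n^{3/5}$, the estimator $\hat\Delta^k$ is uniformly consistent for all $h=o(n^{-1/5})$, compared with $h=o((n\log n)^{-2/3})$ under (1), and no statistic is uniformly consistent on a wider range. For selecting the bandwidth at a non-constant $f$, any $k$ with $n^{1/5}\ll k\ll n^{3/5}$ suffices, for instance $k=\lfloor\sqrt n\rfloor$.
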